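# Exact Diagonal of the Pseudoinverse of Every Graph Laplacian in $\widetilde O(MN)$ Bit Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal of the pseudoinverse $L^\dagger$ of a graph Laplacian determines the Kirchhoff index and several node centralities. It can be estimated in nearly linear time, but exact values have required either special structure or dense linear algebra. We give a randomized algorithm that computes all diagonal entries as exact fractions in $\widetilde O(MN)$ bit operations, for every connected graph with $N$ nodes, $M$ edges and polynomially bounded integer weights. This is what the standard method costs for a single entry. On sparse graphs the bound is $\widetilde O(N^2)$, whereas earlier techniques need matrix multiplication time. It is optimal up to logarithmic factors, because the answer can be $\Omega(N^2)$ bits long. Within the same time we obtain a representation of all of $L^\dagger$ from which any entry can be read exactly in $\widetilde O(N)$ bit operations. This gives the exact Kirchhoff index, the exact effective resistance of every edge, and the exact ranking of the nodes, including ties.

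**Keywords:** graph Laplacian, pseudoinverse, Kirchhoff index, exact linear algebra, Smith normal form, Laplacian solver

## 1. Introduction

Many quantities attached to electrical networks and random walks can be read from the diagonal of the pseudoinverse $L^\dagger$ of the Laplacian $L$. The Kirchhoff index is $N$ times the sum of the diagonal entries [2]. Sorting these entries ranks the nodes by topological centrality [3], and equally by current flow centrality. The smallest entry identifies the best spreader of the network [4].

Lu, Xu and Zhang [1] studied this diagonal from two sides. For general graphs they gave an estimator that runs in $\widetilde O(M/\epsilon^2)$ time and has relative error $O(\epsilon)$. They regarded exact results for large general graphs as out of reach, because of the cost of matrix inversion. They therefore derived exact values and exact node orderings for two recursively built families, the Koch networks and the uniform recursive trees.

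Estimates do not settle the exact questions. Even in a sparse unweighted graph, two different diagonal entries can be exponentially close. Each entry is a fraction with $\widetilde O(N)$ bits, and iterative refinement with a fast Laplacian solver finds one of them in $\widetilde O(MN)$ bit operations. Doing this for every node costs $\widetilde O(MN^2)$. Dense exact linear algebra gives $\widetilde O(N^\omega)$, where $\omega$ is an exponent for matrix multiplication, but it makes no use of sparsity.

In this paper we show that the whole diagonal can be computed exactly for the cost of one entry, up to logarithmic factors. Our contributions are the following.

- We prove a general theorem on sparse integer matrices. If a nonsingular matrix of order $n$ has a fast low-precision solver, then $\widetilde O(n)$ calls to that solver give access to all entries of its exact inverse (Theorem 1).
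- We deduce that, after $\widetilde O(MN)$ bit operations, any entry of $L^\dagger$ is available exactly in $\widetilde O(N)$ bit operations (Theorem 2). The diagonal, the Kirchhoff index, all edge resistances and the node ordering follow in $\widetilde O(MN)$ total time (Corollary 1). No assumption is made on separators, expansion or the sandpile group, and fast matrix multiplication is not used.
- We show that this bound is optimal for sparse graphs up to logarithmic factors, by evaluating the diagonal of the fan graphs (Theorem 3).

## 2. Preliminaries

This section recalls the facts we need about Laplacians, invariant factors, rational reconstruction and Laplacian solvers. Running time always means bit operations, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.1 Graph Laplacian and its Pseudoinverse

Let $\mathcal G$ be a connected simple undirected graph on the nodes $1,\dots,N$, where $N\ge2$. It has $M$ edges with integer weights in $[1,w_{\max}]$. In statements about graphs, $\widetilde O(\cdot)$ hides factors polynomial in $\log(Nw_{\max})$.

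The resistance distance, the resistance distance of a node and the Kirchhoff index are [1, 2]

$$
r_{uv}=L^\dagger_{uu}+L^\dagger_{vv}-2L^\dagger_{uv},\qquad
r_u=\sum_v r_{uv}=NL^\dagger_{uu}+\operatorname{Tr}L^\dagger,\qquad
\sum_{u<v}r_{uv}=N\operatorname{Tr}L^\dagger. \tag{1}
$$

The current flow centrality of $u$ is $N/r_u$.

The *grounded Laplacian* $A$ is $L$ without its last row and column. It is a positive definite integer matrix with $(A^{-1})_{uu}=r_{uN}\le N$. Hence

$$
\|A\|\le 2Nw_{\max},\qquad \|A^{-1}\|\le\operatorname{Tr}A^{-1}\le N^2. \tag{2}
$$

Let $G$ be $A^{-1}$ padded with a zero last row and column. Since $A$ is nonsingular and has the same rank as $L$, we have $LGL=L$. Multiply this on both sides by $L^\dagger$, and use $L^\dagger L=LL^\dagger=I-\mathbf 1\mathbf 1^\top/N$. This gives

$$
L^\dagger_{uv}=G_{uv}-\frac{(G\mathbf 1)_u+(G\mathbf 1)_v}{N}+\frac{\mathbf 1^\top G\mathbf 1}{N^2}. \tag{3}
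$$

### 2.2 Invariant Factors

Every nonsingular integer matrix $A$ of order $n$ has a Smith decomposition $A=W_1\operatorname{diag}(s_1,\dots,s_n)W_2$. Here $W_1,W_2$ are integer matrices of determinant $\pm1$, and the positive integers $s_j=s_j(A)$ are the invariant factors. **We list the largest first**, so that $s_{j+1}\mid s_j$, and we put $s_j=1$ for $j>n$.

The matrix $s_1A^{-1}$ is integral and is nonzero modulo every prime. A prime $p$ divides $s_2$ exactly when $A$ has corank at least two modulo $p$. We also use the finite group

$$
\mathcal C(A)=A^{-1}\mathbb Z^n/\mathbb Z^n\cong\bigoplus_j\mathbb Z/s_j .
$$

For a grounded Laplacian this is the sandpile group.

**Lemma 1.** *Let $A$ be a nonsingular integer matrix of order $n$.*

*(a) For every $r\ge1$, we have $s_{r+1}\le|\det A|^{1/r}$.*

*(b) A positive integer $d$ is a multiple of $s_2$ if and only if $dA^{-1}$ is the sum of an integer matrix and a rational matrix of rank at most one.*

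*(c) For integer matrices $E_1$ and $E_2$ of sizes $2\times n$ and $n\times2$, the number $s_1s_2\det(E_1A^{-1}E_2)$ is an integer.*

*Proof.* Part (a) follows from $\prod_js_j=|\det A|$.

In (b), necessity is immediate from the Smith decomposition. Conversely, if $dA^{-1}$ has the stated form, then $d\,\mathcal C(A)$ is the image of a finitely generated subgroup of a rational line, so it is cyclic. If $s_2\nmid d$, some prime divides the orders of both $d(\mathbb Z/s_1)$ and $d(\mathbb Z/s_2)$, and the group is not cyclic.

For (c), the Cauchy–Binet formula writes the determinant as an integer combination of the numbers $1/(s_is_j)$ with $i<j$. Each $s_is_j$ divides $s_1s_2$. ∎

### 2.3 Rational Reconstruction and Laplacian Solvers

Arithmetic on fractions and extended gcds take time nearly linear in the bit length. So does the product of a Hankel matrix with a vector, since it is a polynomial multiplication [24, 25]. We also use the following two known results.

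**Lemma 2** (continued fractions [24, 25]). *Given a rational $\xi$ and an integer $Q\ge1$, at most one fraction with denominator at most $Q$ lies at distance less than $1/(2Q^2)$ from $\xi$. If it exists, it can be computed in time nearly linear in the bit lengths of $\xi$ and $Q$.*

We denote this fraction by $\mathtt{Round}(\xi,Q)$.

**Lemma 3** ([9]; in this form [10, Corollary 3.2] and [11, Corollary 1.7]). *Let $A$ be an invertible symmetric diagonally dominant matrix with positive diagonal, nonpositive off-diagonal entries and $m$ nonzero entries. Suppose that $A$ and a vector $y$ have integer entries in $[-W,W]$. There is an algorithm that, with probability at least $1-\delta$, returns a fixed-point vector $\tilde x$ with $\|\tilde x-A^{-1}y\|\le\epsilon\|y\|$. It uses $m\log^{O(1)}(mW/(\epsilon\delta))$ bit operations.*

## 3. Related Work

Most fast algorithms for the diagonal of $L^\dagger$ and for effective resistances are estimators. They use random projections [1, 5], random spanning trees [6] or refined sketches [7, 8]. Their cost is polynomial in $1/\epsilon$, so they cannot efficiently reach the exponentially small error that exactness requires. Selected inversion by sparse factorization [22, 23] avoids sampling error. Its cost, however, is governed by fill-in, and on sparse expanders it leads to dense blocks of order $\Omega(N)$.

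A single integer linear system can be solved exactly by $p$-adic lifting [13] or by Wan's numerical lifting [12]. Combining the latter with Lemma 3 gives one column of $L^\dagger$ in $\widetilde O(MN)$ time. For general sparse matrices, block Krylov methods give several exact algorithms with exponents between two and three [20, 21]. Kelner [26] recently showed how to approximate the solution of one system in $\widetilde O(mn\log(\kappa/\epsilon))$ bit operations, where $\kappa$ is the condition number.

The closest work is on dense exact inversion. Storjohann [14] represents the fractional part of $A^{-1}$ by an *outer product adjoint formula*, which has one rank-one term for each invariant factor. Birmpilis, Labahn and Storjohann [15] compute this formula in $\widetilde O(n^\omega)$ time. Together with a numerical inverse, it yields the exact diagonal of $L^\dagger$ in $\widetilde O(N^\omega)$ time. This is the best bound for general graphs that we can extract from the literature. Theorem 2 improves it whenever $M$ is polynomially smaller than $N^{\omega-1}$.

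Several of our ingredients come from this literature. The separation of integer and fractional parts, and the trade between dimension and precision behind Lemma 1(a), are used in [14, 15]. Removing the largest invariant factors by a random low-rank perturbation is due to Villard [17] and to Eberly, Giesbrecht and Villard [16]. Toeplitz and Hankel preconditioning goes back to Kaltofen and Saunders [18]. Random right-hand sides are a standard way to expose $s_1$ [16, 19], and Lemma 7 adapts Wan's lifting.

The new step is to make the perturbations numerically tiny and to chain them. The exact inverse of each perturbed matrix then supplies the precision needed for the next. As a result, the outer product formula of $A$ is never computed.

## 4. Fast Algorithm for Exact Entries of the Inverse

In this section $A$ is any nonsingular integer matrix of order $n$ with $m$ nonzero entries. We are given an integer $\ell\ge30$ such that

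$$
K:=2^\ell\ \ge\ \max\{n,\|A\|,\|A^{-1}\|\},
$$

and $\widetilde O(\cdot)$ hides factors polynomial in $\ell$. In particular, $|\det A|\le K^n$.

A *solver of cost $\mathcal T$* takes an integer vector $y$ with $\|y\|\le K^{100}$. In time $\mathcal T$ it returns an $O(\ell)$-bit fixed-point approximation of $A^{-1}y$ or of $A^{-\top}y$, as requested. The error is at most $K^{-100}$, except with probability $K^{-100}$. Every call uses fresh randomness. We have not optimized the constants.

We first explain the plan. If $s_2(A)=1$, then $A^{-1}$ is an integer matrix plus a matrix of rank one. A few exact solves reveal the rank-one part, and a rough approximation of $A^{-1}$ then reveals the integer part. In general this needs about $2\log s_2$ correct bits of each entry, which can be of order $n$. For example, gluing $r$ copies of a graph at the grounded node repeats every invariant factor $r$ times.

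We therefore border $A$ with about $r$ random rows and columns. This shortens $s_2$ to $\widetilde O(n/r)$ bits. We also give the new diagonal entries $\widetilde O(n/r)$ bits each, so that the determinant still has only $\widetilde O(n)$ bits. These large entries make the new inverse agree with $A^{-1}$ to twice as many bits as are needed to compute it. We can then halve $r$ and repeat.

### 4.1 Bordered Matrices

Put $P=K^7$, $H=K^{16}$ and $\theta=\lceil\log_2n\rceil$. A *random Hankel matrix* has entries $S_{uv}=\zeta_{u+v}$, where the parameters $\zeta_j$ are independent and uniform in $\{1,\dots,H\}$. For each level $i\in\{0,\dots,\theta\}$ define

$$
r=2^i,\qquad k=r+6\ell,\qquad b=b_i=2^{\theta-i}\ell,\qquad R=2^{240b}.
$$

These parameters satisfy

$$
r\le K,\qquad k\le2K,\qquad b\ge\max\{\ell,\ n\ell/r\},\qquad kb\le14n\ell^2. \tag{4}
$$

Draw independent random Hankel matrices $U$, $V$, $T$ of sizes $n\times k$, $k\times n$, $k\times k$. Independently, draw $t_1,\dots,t_k$ uniformly from $\{1,\dots,H\}$. Set

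$$
D=RI+\operatorname{diag}(t_1,\dots,t_k)+T,\qquad
B=B_i=\begin{pmatrix}A&U\\V&D\end{pmatrix},\qquad
\Sigma=D-VA^{-1}U .
$$

For $0\le j\le k$, let $\Delta_j$ be the leading principal minor of $B$ of order $n+j$. Let $\beta=3400n\ell^2$, and note that $\beta\le K^2$. The level $i$ is fixed until Section 4.5.

**Lemma 4.** *For every outcome of the random choices, $0<|\Delta_j|\le2^\beta$ for all $j$. In particular, each $\Delta_j$ has at most $K^2$ prime factors. Moreover,*

$$
\left\|B^{-1}-\begin{pmatrix}A^{-1}&0\\0&0\end{pmatrix}\right\|\le2^{-200b}. \tag{5}
$$

*Proof.* The norms of $U$, $V$ and $D-RI$ are at most $4KH\le K^{18}$. Thus $\|\Sigma-RI\|\le K^{38}\le R/2$, and every leading principal submatrix of $\Sigma$ has its singular values in $[R/2,2R]$.

The minor $\Delta_j$ equals $\det A$ times the leading principal minor of $\Sigma$ of order $j$. So it is nonzero, and by (4) its absolute value is at most $K^n(2R)^k\le2^\beta$.

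By block inversion, the difference in (5) is

$$
\begin{pmatrix}-A^{-1}U\\ I\end{pmatrix}\Sigma^{-1}\begin{pmatrix}-VA^{-1}&I\end{pmatrix}.
$$

Its norm is at most $2(K^{19}+1)^2/R\le K^{39}/R\le2^{-200b}$. ∎

### 4.2 The Second Invariant Factor of a Bordered Matrix

Call a vector modulo $q$ *primitive* if it is nonzero modulo every prime factor of $q$.

**Lemma 5.** *Let $S$ be a $k\times k'$ random Hankel matrix with $k+k'\le4K$. Let $q\ge2$ and $d\le k$. Fix $X\in\mathbb Z^{k\times d}$ and $Y\in\mathbb Z^{k'\times d}$ such that $\binom XY$ has rank $d$ modulo every prime factor of $q$.*

*(a) If $q\le P^2$, the expected number of primitive $z\in(\mathbb Z/q)^d$ with $(X+SY)z\equiv0\pmod q$ is at most $2q^{d-k}$.*

*(b) If $q>P$ is prime, then $X+SY$ has rank $d$ modulo $q$, except with probability at most $2d/P$.*

*Proof.* Suppose first that the parameters of $S$ are exactly uniform modulo $q$. Let $y$ be primitive, let $p\mid q$ be prime, and let $v$ be the last index with $p\nmid y_v$. Modulo $p$, the coordinate $(Sy)_u$ equals $y_v\zeta_{u+v}$ plus a combination of parameters of smaller index. So the linear map $\zeta\mapsto Sy$ is onto modulo every such $p$, and hence modulo $q$. Thus $Sy$ is uniform in $(\mathbb Z/q)^k$.

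A primitive $z$ can be a solution only if $Yz$ is primitive. Otherwise both $Yz$ and $Xz$ would vanish modulo some prime factor of $q$, contrary to the rank assumption. Each primitive $z$ is therefore a solution with probability at most $q^{-k}$. The expected number of primitive solutions is at most $q^{d-k}$.

Under the actual distribution, a parameter takes each residue with probability at most $(1+q/H)/q$. For $q\le P^2$ we have $(1+q/H)^{4K}\le2$, which proves (a).

For (b), a nonzero kernel contains at least $q-1\ge2$ primitive vectors, while the expected number under uniform residues is at most one. So some $d\times d$ minor of $X+SY$ is a nonzero polynomial over $\mathbb F_q$ in the parameters, of degree at most $d$. Each parameter takes each residue with probability at most $1/q+1/H\le2/P$. The Schwartz–Zippel argument bounds the probability that the minor vanishes by $2d/P$. ∎

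The next lemma is the main step. It controls all primes at once, although the random choices have only $O(\ell)$ bits each.

**Lemma 6.** *With probability at least $1-K^{-3}$, we have $s_2(B)\le2^{9b}$.*

*Proof.* Let $s=s_{r+1}(A)$. By Lemma 1(a) and (4), $s\le2^b$.

**Step 1: the border detects the $r$ largest invariant factors.** We claim that, except with probability $4K^{-4}$, the following two statements hold:

$$
x\in\mathbb Q^n,\quad Ax\in\mathbb Z^n,\quad Vx\in\mathbb Z^k\quad\Longrightarrow\quad sx\in\mathbb Z^n, \tag{6}
$$

$$
s\mathbb Z^n\subseteq A\mathbb Z^n+U\mathbb Z^k. \tag{7}
$$

The group $s\,\mathcal C(A)$ is a direct sum of at most $r$ cyclic groups. For a prime $p$, its elements killed by $p$ are the classes $z/p$, where $z$ ranges over a subspace $Z_p\subseteq\mathbb F_p^n$ of dimension at most $r$. This subspace is zero unless $p$ is one of the at most $K^2$ prime factors of $\det A$.

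Apply Lemma 5 with $q=p$, with $X=0$, and with the columns of $Y$ lifting a basis of $Z_p$. The probability that $V$ is not injective on $Z_p$ is at most $2p^{r-k}\le2K^{-6}$ if $p\le P$. It is at most $2r/P\le2K^{-6}$ if $p>P$. So $V$ is injective on every $Z_p$, except with probability $2K^{-4}$.

In that case, the kernel of the homomorphism $x\mapsto Vx\bmod\mathbb Z^k$ on $s\,\mathcal C(A)$ has no element of prime order, so it is trivial. Applying this to $sx$ gives (6).

The same argument for $A^\top$ and $U^\top$ shows that the dual of the lattice $A\mathbb Z^n+U\mathbb Z^k$ lies in $s^{-1}\mathbb Z^n$, except with probability $2K^{-4}$. Taking duals gives (7). From now on, fix $U$ and $V$ satisfying (6) and (7).

**Step 2: reduction to a matrix of order $k$.** Let the columns of $\binom XY$ be a basis of the rank-$k$ lattice

$$
\{(-VA^{-1}Uy,\ y):y\in\mathbb Q^k\}\cap\mathbb Z^{2k}.
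$$

This lattice consists of all integer points of a subspace, so $\binom XY$ has rank $k$ modulo every prime. Also $Y\mathbb Z^k\supseteq(\det A)\mathbb Z^k$, so every prime factor of $\det Y$ divides $\det A$. Define

$$
C=X+DY=\Sigma Y,\qquad \Phi=\begin{pmatrix}-A^{-1}UY\\Y\end{pmatrix}.
$$

Then $C$ is a nonsingular integer matrix, and $B\Phi=\binom0C$. Multiplying the upper block of $\Phi$ by $A$ gives $-UY$, and multiplying it by $V$ gives $X$. Both are integral, so $s\Phi$ is integral by (6).

By (7) there are integer matrices $X_0,Y_0$ with $AX_0+UY_0=sI$. Put

$$
Z=\begin{pmatrix}X_0&0\\Y_0&0\end{pmatrix},\qquad \Psi=\begin{pmatrix}-VX_0-DY_0&\ sI\end{pmatrix}.
$$

Then $sI=BZ+\binom0\Psi$, and therefore

$$
s^2B^{-1}=sZ+(s\Phi)\,C^{-1}\Psi .
$$

Applying Lemma 1(b) first to $C$ and then to $B$ gives

$$
s_2(B)\mid s^2\,s_2(C). \tag{8}
$$

It remains to show that $s_2(C)\le P$ with high probability.

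**Step 3: divisors of moderate size.** Condition on $t_1,\dots,t_k$. Write $C=X'+TY$, where $X'=X+(D-T)Y$ is now fixed. The matrix $\binom{X'}Y$ still has rank $k$ modulo every prime, so Lemma 5 applies with $d=k$.

If $q\mid s_2(C)$, the Smith decomposition shows that the kernel of $C$ modulo $q$ contains at least $q^2\prod_{p\mid q}(1-p^{-2})\ge q^2/2$ primitive vectors. For $q\le P^2$, Lemma 5(a) and Markov's inequality bound the probability of this by $4/q^2$. Summing over $q$, we find that $s_2(C)$ has no divisor in $(P,P^2]$, except with probability $4/P$.

**Step 4: large primes dividing $\det A$.** There are at most $K^2$ such primes $p>P$. By Lemma 5(b), $C$ is invertible modulo all of them, except with probability $2kK^2/P\le4K^{-4}$.

**Step 5: all other large primes.** Let $p>P$ with $p\nmid\det A$. Both $A$ and $Y$ are invertible modulo $p$, so $C$ and $\Sigma$ have the same corank modulo $p$.

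This time condition on $T$, and reveal $t_1,\dots,t_k$ one at a time. Let $\Sigma_j$ be $\Sigma$ with $t_{j+1},\dots,t_k$ replaced by indeterminates $\tau_{j+1},\dots,\tau_k$. Let $\nu_j(p)$ be its corank over $\mathbb F_p(\tau_1,\dots,\tau_k)$. The coefficient of $\tau_{j+1}\cdots\tau_k$ in $\det\Sigma_j$ is $\Delta_j/\det A$. Hence $\nu_j(p)=0$ unless $p\mid\Delta_j$. In particular, $\nu_0(p)=0$.

When $t_j$ is revealed, there are two cases.

1. If $\nu_{j-1}(p)=0$, then $\nu_j(p)\le1$, because only one entry of the matrix changes.
2. If $\nu_{j-1}(p)\ge1$, then $p$ is one of the at most $K^2$ prime factors of $\Delta_{j-1}$. These are determined before $t_j$ is drawn. A largest nonzero minor of $\Sigma_{j-1}$ modulo $p$ has degree at most one in $\tau_j$, so it stays nonzero for all but at most one residue of $t_j$. Thus $\nu_j(p)\le\nu_{j-1}(p)$, except with probability $2/P$.

Only the second case needs a union bound. Except with probability $2kK^2/P\le4K^{-4}$, we have $\nu_k(p)\le1$ for all these primes simultaneously. Then none of them divides $s_2(C)$.

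**Conclusion.** The failure probabilities add up to at most $13K^{-4}\le K^{-3}$. Outside these events, $s_2(C)$ has no prime factor above $P$ and no divisor in $(P,P^2]$. Multiplying its prime factors one at a time shows that $s_2(C)\le P$. By (8), $s_2(B)\le2^{2b}K^7\le2^{9b}$. ∎

### 4.3 Exact Solution of Bordered Systems

**Lemma 7.** *Let $f$ be an integer vector with entries of absolute value at most $H$. Then $B^{-1}f$ can be computed exactly with $2\beta+2$ solver calls and $\widetilde O(mn)$ further bit operations, provided these calls succeed. The same holds for $B^{-\top}f$, and for $A^{-1}f$ when $f$ has length $n$.*

*Proof.* We maintain an integer residual $\rho$ for which $w=B^{-1}\rho$ satisfies $\|w\|\le K^{19}$. Initially $\rho=f$. The bound holds then because $\|f\|\le K^{17}$ and, by (5), $\|B^{-1}\|\le2K$.

Split $\rho=(\rho',\rho'')$ and $w=(w',w'')$ according to the blocks of $B$. Then

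$$
\rho'=Aw'+Uw'',\qquad \rho''=Rw''+Vw'+(D-RI)w''.
$$

So $\|\rho'\|\le K^{38}$ and $\|\rho''/R-w''\|\le K^{-200}$. Round the entries of $\rho''/R$ to multiples of $K^{-22}$. The result $\tilde w''$ is within $K^{-21}$ of $w''$, so $A^{-1}(\rho'-U\tilde w'')$ is within $K^{-2}$ of $w'$.

The vector $K^{22}(\rho'-U\tilde w'')$ is integral and has norm at most $K^{61}$. One solver call on it therefore gives a vector $\tilde w'$ within $2K^{-2}$ of $w'$.

Let $z$ be an integer vector nearest to $2(\tilde w',\tilde w'')$, and replace $\rho$ by $2\rho-Bz$. This replaces $w$ by $2w-z$, whose entries have absolute value at most one. The invariant is preserved.

The entries of $z$ have $O(\ell)$ bits. The product with $A$ costs $\widetilde O(m)$, and the Hankel products cost $\widetilde O(n)$. The $k$ long entries of $\rho''$ and of the term involving $R$ have $O(kb)=\widetilde O(n)$ bits in total, by (4). So one step costs one call and $\widetilde O(m)$ bit operations.

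Let $z_1,\dots,z_{2\beta+2}$ be the vectors produced in successive steps. Every entry of $\sum_j2^{-j}z_j$ is within $2^{-2\beta-2}$ of the corresponding entry of $B^{-1}f$. The denominator of that entry is at most $|\det B|\le2^\beta$, so Lemma 2 recovers it. Summation and reconstruction cost $\widetilde O(n)$ per coordinate, and $n\le m$.

The matrix $B^\top$ has the same form with $A^\top$ in place of $A$. For $A$ itself, use the same procedure with an empty border. ∎

### 4.4 Extracting the Rank-One Part

Let $f,g$ be integer vectors of length $n+k$, and put $x=B^{-1}f$ and $y=B^{-\top}g$. Write $g^\top x=a/c$ in lowest terms with $c>0$. Choose $0\le\alpha<c$ with $\alpha a\equiv1\pmod c$. Since $c$ divides $\sigma:=s_1(B)$, the quotient $h=\sigma/c$ is an integer.

**Lemma 8.** *(a) The matrix $h\,s_2(B)\,(B^{-1}-\alpha c\,xy^\top)$ is integral.*

*(b) If the entries of $f$ and $g$ are independent and uniform in $\{1,\dots,H\}$, then $h\le K^{34}$ with probability at least $1/2$.*

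*Proof.* For (a), apply Lemma 1(c) to $B$, with rows $g^\top,e_u^\top$ and columns $f,e_v$. It gives

$$
\frac ac(B^{-1})_{uv}-x_uy_v\in\frac1{\sigma s_2(B)}\mathbb Z .
$$

Multiplying by $\alpha c$, we obtain

$$
\alpha a\,(B^{-1})_{uv}-\alpha c\,x_uy_v\in\frac1{h\,s_2(B)}\mathbb Z .
$$

Since $c$ divides $1-\alpha a$, we also have $(1-\alpha a)(B^{-1})_{uv}\in\frac1h\mathbb Z$. Adding the two numbers proves (a).

For (b), put $\Xi=\sigma B^{-1}$ and $\gamma=g^\top\Xi f$, so that $h=\gcd(\gamma,\sigma)$. Fix a prime power $p^j$ dividing $\sigma$, and let $q=p^{\lceil j/2\rceil}$. Some entry $\Xi_{uv}$ is not divisible by $p$. Varying $f_v$ shows that $q\mid(\Xi f)_u$ with probability at most $1/q+1/H$.

If $q\nmid(\Xi f)_u$, fix $f$ and all coordinates of $g$ except $g_u$. The condition $p^j\mid\gamma$ then confines $g_u$ to one residue class modulo $q$. Altogether, $\Pr[p^j\mid\gamma]\le2/q+2/H$. Summing over prime powers gives

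$$
\mathbb E[\log_2h]\le4\sum_{p\mid\sigma}\frac{\log_2p}{p-1}+\frac{2\log_2\sigma}H .
$$

Mertens' estimate $\sum_{p\le z}(\ln p)/p\le\ln z+2$ shows that the primes up to $K^2$ contribute at most $4\ell+6$ to the sum. Larger primes contribute at most one, because $\log_2\sigma\le K^2$. Hence $\mathbb E[\log_2h]\le16\ell+29\le17\ell$, and Markov's inequality proves (b). ∎

The algorithm knows neither $\sigma$ nor $h$. Among several trials, however, the one with the largest denominator $c$ has the smallest $h$.

### 4.5 Doubling the Precision

The preceding lemmas combine into the following theorem, whose two procedures are given in Algorithm 1.

**Theorem 1.** *Suppose $A$ has a solver of cost $\mathcal T$. Then $\mathtt{Prepare}(A)$ uses $\widetilde O(n(\mathcal T+m))$ bit operations and produces a structure of $\widetilde O(n^2)$ bits. With probability at least $1-K^{-2}$, the following holds for all pairs $u,v$ simultaneously: $\mathtt{Entry}(u,v)$ returns the exact fraction $(A^{-1})_{uv}$ in $\widetilde O(n)$ bit operations.*

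> **Algorithm 1**
>
> $\mathtt{Prepare}(A)$:
>
> 1. Call the solver on $e_1,\dots,e_n$, and store the results as the columns of a matrix $\widetilde Z$.
> 2. For $i=0,\dots,\theta$:
>    - Draw the bordered matrix $B_i$.
>    - Draw $3\ell$ independent pairs $(f,g)$ as in Lemma 8(b). For each pair, compute $x=B_i^{-1}f$ and $g^\top x=a/c$ exactly. Keep a pair with the largest $c$.
>    - For that pair, compute $y=B_i^{-\top}g$ and $\alpha$. Store $x^{(i)}=\alpha c\,x$ and $y^{(i)}=y$.
>
> $\mathtt{Entry}(u,v)$:
>
> 1. Set $\xi\leftarrow\widetilde Z_{uv}$.
> 2. For $i=\theta,\theta-1,\dots,0$, set $\eta\leftarrow x^{(i)}_uy^{(i)}_v$ and then $\xi\leftarrow\eta+\mathtt{Round}(\xi-\eta,\,2^{43b_i})$.
> 3. Return $\mathtt{Round}(\xi,\,2^{b_0})$.

*Proof.* There are $n+(\theta+1)(3\ell+1)(2\beta+2)$ solver calls. This number is $\widetilde O(n)$ and at most $K^4$. At each level, the conclusion of Lemma 6 fails with probability at most $K^{-3}$. The selected pair has $h>K^{34}$ with probability at most $2^{-3\ell}=K^{-3}$. Since $\theta\le\ell$, the total failure probability is at most

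$$
2(\ell+1)K^{-3}+K^{-96}\le K^{-2}.
$$

Assume that nothing fails. By Lemmas 6 and 8, at every level all entries of $B_i^{-1}-x^{(i)}y^{(i)\top}$ have denominator at most $K^{34}2^{9b_i}\le2^{43b_i}$.

We show by downward induction that, on entering level $i$ of $\mathtt{Entry}$,

$$
|\xi-(A^{-1})_{uv}|\le2^{-100b_i}. \tag{9}
$$

For $i=\theta$ this is the solver's guarantee, because $b_\theta=\ell$. If (9) holds at level $i$, then (5) gives

$$
|\xi-(B_i^{-1})_{uv}|\le2^{-100b_i}+2^{-200b_i}<\tfrac12\,2^{-86b_i}.
$$

By Lemma 2, the call to $\mathtt{Round}$ returns exactly $(B_i^{-1})_{uv}-\eta$. The new value of $\xi$ is therefore $(B_i^{-1})_{uv}$. By (5), it is within $2^{-200b_i}$ of $(A^{-1})_{uv}$. For $i\ge1$ we have $b_{i-1}=2b_i$, so this is (9) at level $i-1$.

After level $0$ the error is at most $2^{-200b_0}$. The denominator of $(A^{-1})_{uv}$ is at most $K^n\le2^{b_0}$, so the last rounding is exact.

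The preparation time follows from Lemma 7. Each inner product $g^\top x$ costs $\widetilde O(n^2)$, since all its partial sums have denominators dividing $\det B_i$. The stored data are $n^2$ numbers of $O(\ell)$ bits and $\widetilde O(n)$ fractions of $\widetilde O(n)$ bits. A query performs $O(\ell)$ arithmetic operations and roundings on fractions of $\widetilde O(n)$ bits. A run that exceeds these bounds has failed and is stopped. ∎

## 5. Exact Results for General Graphs

We now apply Theorem 1 to the grounded Laplacian.

**Theorem 2.** *There is a randomized algorithm that takes any connected undirected graph with $N$ nodes, $M$ edges and positive integer weights, and builds a structure of $\widetilde O(N^2)$ bits in $\widetilde O(MN)$ bit operations. With probability at least $1-1/N$, this structure returns every requested entry of $L^\dagger$ as an exact fraction in $\widetilde O(N)$ bit operations.*

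*Proof.* Let $A$ be the grounded Laplacian, so that $n=N-1$ and $m=O(M)$. By (2), we may take $\ell=\max\{30,\lceil\log_2(2N^2w_{\max})\rceil\}$. Lemma 3 with $W=K^{100}$, $\epsilon=K^{-201}$ and $\delta=K^{-100}$ provides a solver of cost $\widetilde O(M)$. Theorem 1 then gives access to all entries of $G$.

Compute $G\mathbf 1$ exactly by Lemma 7, and sum its entries. Equation (3) now gives any entry of $L^\dagger$ from one query and a constant number of operations on fractions of $\widetilde O(N)$ bits. The failure probability is at most $2K^{-2}\le1/N$. ∎

**Corollary 1.** *With probability at least $1-1/N$, all of the following can be computed exactly in $\widetilde O(MN)$ bit operations:*

1. *the diagonal of $L^\dagger$;*
2. *the Kirchhoff index, and the resistance distance and current flow centrality of every node;*
3. *the effective resistance of every edge;*
4. *the ordering of the nodes by $L^\dagger_{uu}$, including all ties.*

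*Proof.* Query the $N$ diagonal entries and the $M$ entries indexed by edges, and use (1). Every entry of $L^\dagger$ has denominator dividing $N^2\det A$, so all partial sums have $\widetilde O(N)$ bits. Sorting takes $O(N\log N)$ comparisons, each of cost $\widetilde O(N)$. ∎

Theorem 1 and Lemma 3 apply in the same way to $I+L$, and so also give the exact diagonal of the forest matrix $(I+L)^{-1}$.

## 6. Exact Formulas for Fan Graphs and Optimality

The fan graph consists of a path on the nodes $1,\dots,n$ and a hub $N=n+1$ adjacent to all of them. It is unweighted and has $2N-3$ edges. Its resistance distances are known in terms of the Fibonacci numbers $F_j$, where $F_1=F_2=1$ [27]. We give a short derivation of its diagonal and use it for a lower bound.

**Theorem 3.** *Let $n\ge4$ be a power of two. For every path node $u$ of the fan graph,*

$$
L^\dagger_{uu}=\frac{F_n^2+F_{|n-2u+1|}^2}{F_{2n}}-\frac{N+1}{N^2}. \tag{10}
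$$

*Writing the diagonal as a list of fractions requires $\Omega(N^2)$ bits. Moreover, two of its entries differ by exactly $3/F_{2n}=2^{-\Theta(N)}$.*

*Proof.* The grounded Laplacian is tridiagonal, with diagonal $(2,3,\dots,3,2)$ and neighbouring entries $-1$. By the three-term recurrence for tridiagonal determinants, its leading and trailing principal minors of order $j<n$ equal $F_{2j+1}$. Its determinant is $2F_{2n-1}-F_{2n-3}=F_{2n}$. Cramer's rule gives

$$
G_{uu}=\frac{F_{2u-1}F_{2n-2u+1}}{F_{2n}}. \tag{11}
$$

Since $n$ is even, Catalan's identity turns the numerator into $F_n^2+F_{|n-2u+1|}^2$. Also $A\mathbf 1=\mathbf 1$, so $(G\mathbf 1)_u=1$ and $\mathbf 1^\top G\mathbf 1=n$. Substituting into (3) proves (10).

Recall that $\gcd(F_j,F_{j'})=F_{\gcd(j,j')}$. Both indices in the numerator of (11) are odd and $2n$ is a power of two, so (11) is in lowest terms. The reduced denominator of $L^\dagger_{uu}$ is therefore at least $F_{2n}/N^2\ge2^{n-1}/N^2$. Each of the $n$ path nodes thus needs $\Omega(N)$ bits.

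Finally, the entries at $u=n/2-1$ and $u=n/2$ differ by $(F_3^2-F_1^2)/F_{2n}=3/F_{2n}$. ∎

By Corollary 1 and Theorem 3, the randomized bit complexity of writing down the exact diagonal for unweighted graphs with $O(N)$ edges is $N^2$, up to polylogarithmic factors. Theorem 3 also shows that estimates with polynomially small error do not suffice to order the nodes.

## 7. Conclusions

We have shown that the exact diagonal of the pseudoinverse of any graph Laplacian with polynomially bounded integer weights can be computed in $\widetilde O(MN)$ bit operations. For sparse graphs this matches the length of the output. The algorithm passes through $O(\log N)$ bordered matrices whose inverses have rank one up to fractions with short denominators. Each of them doubles the number of correct bits. Our results concern asymptotic complexity: the algorithm is Monte Carlo, its logarithmic factors are large, and we have not implemented it.

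Two questions remain. First, the method finds the entries of $A^{-1}$ without finding $\det A$, and we do not obtain the same bound for counting spanning trees exactly. Second, Theorem 1 does not require symmetry, so it applies to Eulerian directed graphs given a solver of nearly linear bit complexity. The solver in [28] is analysed in exact real arithmetic, and we do not claim the directed bound here.
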